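# ROBUST LOW-RANK TENSOR REGRESSION WITHOUT A WARM START OR A GAUSSIAN DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recovering a low-rank tensor from a few corrupted linear measurements is a basic task in signal processing and statistics. Tong, Ma and Chi proved that a scaled subgradient method solves it at a linear rate, provided that the rank is known and the initial error is a small fraction of the least singular value of the tensor. We give a subgradient method that attains the same order of rate from any low-rank initial point, using only an upper bound on the rank. For an $n\times n\times n$ tensor of Tucker rank $r$, it needs $\widetilde O(rn^{3/2}+r^2n)$ measurements, regardless of the condition number. A constant fraction of them may be corrupted by an adversary who sees the design. The sensing tensors may be drawn from any distribution whose one-dimensional marginals have bounded second moments and first absolute moments bounded away from zero. Each iteration takes time linear in the size of a dense design.

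***Index Terms***— robust low-rank tensor regression, global convergence, heavy-tailed designs, subgradient method

## 1. INTRODUCTION

Multiway data are often observed only through a limited number of linear measurements, some of which are grossly wrong. A standard model is

$$y_i=\langle\mathcal A_i,\mathcal X_\star\rangle+s_i+\eta_i,\qquad i=1,\dots,m. \tag{1}$$

Here $\mathcal X_\star\in\mathbb R^{n_1\times n_2\times n_3}$ has multilinear (Tucker) rank at most $\boldsymbol r=(r_1,r_2,r_3)$, the outlier vector $s$ has at most $p_sm$ nonzero entries, and $\eta$ is optional dense noise. Write $n=\max_kn_k$ and $r=\max_kr_k$. A natural robust criterion is the least absolute deviation (LAD) loss

$$f(\mathcal X)=\frac1m\sum_{i=1}^m|\langle\mathcal A_i,\mathcal X\rangle-y_i|. \tag{2}$$

Tong, Ma and Chi [1, Theorem 1] consider convex losses that are $L$-Lipschitz and $\mu$-sharp on low-rank tensors. With $\chi=L/\mu$, their scaled subgradient method (ScaledSM) reduces the error by a factor $\epsilon$ in $O(\chi^2\log(1/\epsilon))$ iterations. It must be given the exact rank and an initial point within distance $10^{-3}\sigma_{\min}(\mathcal X_\star)/\chi$, where $\sigma_{\min}$ is the least nonzero singular value of the unfoldings. This neighborhood shrinks as the tensor becomes ill-conditioned, and global convergence is left open in [1].

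### 1.1. Our contributions: global convergence under general designs

We propose a spectral subgradient method (SpectralSM) with the following guarantees.

- **No warm start.** Theorem 1 gives the iteration complexity $O(\chi^2\log(1/\epsilon))$ from any initial tensor of rank at most $\boldsymbol r$, such as zero. It does not involve $\sigma_{\min}(\mathcal X_\star)$, and the rank may be overspecified.
- **Two moments suffice.** The hypotheses of Theorem 1 hold with $\widetilde O(rn^{3/2}+r^2n)$ i.i.d. measurements whenever $\mathbb E\langle\mathcal A,\Delta\rangle^2\le\|\Delta\|_F^2$ and $\mathbb E|\langle\mathcal A,\Delta\rangle|\gtrsim\|\Delta\|_F$ for all $\Delta$ (Proposition 1). The entries of $\mathcal A$ may be dependent and heavy-tailed, with unknown covariance.
- **Adaptive outliers.** One draw of the design works for all low-rank tensors and all corruptions of a constant fraction of the measurements. For Gaussian designs this fraction can be any $p_s<0.239$, or any $p_s<1/2$ if the outlier locations are fixed in advance.

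Our deterministic hypotheses are stronger than those of [1], and our sample size exceeds the $O(nr+r^3)$ that suffices once a warm start is supplied. An increase is expected: low-degree lower bounds indicate that efficient algorithms need about $n^{3/2}$ Gaussian measurements even at rank one and without outliers [2].

### 1.2. Related works

Without outliers, spectral initialization followed by local refinement is well understood for Gaussian-type designs [2–4]. The sample size in [3] has leading term $rn^{3/2}\kappa^2$, where $\kappa$ is the condition number of $\mathcal X_\star$.

Among robust methods, the closest to [1] are those of Shen, Li, Cai and Xia [5] and of Qin and Zhu [6]. The former combines Riemannian subgradient descent with a moment-based initialization under heavy-tailed noise. The latter treats tensor trains under Gaussian designs, with a truncated spectral initialization. Both need to enter a neighborhood whose radius is proportional to the least singular value. Preconditioned subgradient methods that allow overparameterization are analyzed locally in [7, 8]. We know of no earlier polynomial-time global guarantee at this sample size for adaptive outliers or for general finite-variance designs.

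Several of our ingredients are borrowed. Sums of Kronecker squares of slices serve as spectral certificates in [9, 10], and such certificates are combined with a robust loss for tensor denoising in [11]. Our centering is a randomized substitute for diagonal deletion [12]. Projection through an approximate linear oracle follows [13], restarting follows [14], and regularity conditions with a tolerance term appear in [15]. The use of contraction under weak moments is in the spirit of [16]. The breakdown point $0.239$ of LAD is due to [17]; see also [18]. The new steps are a rounding of the spectral certificate into a search direction (Lemma 1), and a bound that validates the certificate for all $2^m$ residual sign patterns at once (Lemma 3).

### 1.3. Paper organization and notation

Section 2 presents the algorithm, Section 3 states the guarantees, Section 4 proves them, and Section 5 concludes.

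We write $(U,V,W)\cdot\mathcal X$ for multiplication along the three modes, $\mathcal M_k(\mathcal X)$ for the mode-$k$ unfolding, and $\circ$ for the outer product. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a random variable $X$, $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. The symbols $\lesssim$ and $\asymp$ hide universal constants. The rank-$\boldsymbol r$ truncated higher-order SVD is denoted by $\mathcal H_{\boldsymbol r}$. By [19], for every $\mathcal X'$ of rank at most $\boldsymbol r$,

$$\|\mathcal H_{\boldsymbol r}(\mathcal X)-\mathcal X\|_F\le\sqrt3\,\|\mathcal X'-\mathcal X\|_F. \tag{3}$$

## 2. FORMULATION AND PROPOSED ALGORITHM

The algorithm takes a convex function $f$, a rule for selecting its subgradients, and a fixed *reference tensor* $\mathcal Z$. For the LAD loss, define

$$\mathcal G(z)=\frac1m\sum_{i=1}^mz_i\mathcal A_i.$$

We select the subgradient $\mathcal G(z)$ with $z_i=\operatorname{sign}(\langle\mathcal A_i,\mathcal X\rangle-y_i)$, where $\operatorname{sign}(0)=1$. We take $\mathcal Z=\mathcal G(\varepsilon)$ for independent uniform signs $\varepsilon_i$, drawn once. The reference tensor imitates a subgradient that carries no signal.

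Given $L\ge\mu>0$ and $\chi=L/\mu$, set

$$\alpha=\frac1{200\chi},\qquad \sigma=\frac{\alpha^2}{r},\qquad J=\Big\lceil2\log_2\frac1\sigma\Big\rceil,\qquad \tau=\frac\sigma J,\qquad \theta=\frac\sigma{\sqrt J}. \tag{4}$$

### 2.1. Proposed spectral subgradient method

Start from $\mathcal X_0$ of rank at most $\boldsymbol r$ and a radius $\rho_0>0$. Stage $\ell=0,1,\dots$ uses the radius $\rho_\ell=2^{-\ell}\rho_0$. It sets $\mathcal Y_0=0$ and performs the following iteration for $t=0,\dots,T-1$, where $T=\lceil\alpha^{-2}\rceil$.

1. Let $\mathcal G_t$ be the selected subgradient of $f$ at $\mathcal X_\ell+\rho_\ell\mathcal Y_t$. Set $\mathcal Y=\mathcal Y_t$.
2. Compute $\mathcal R=(\mathcal Y_t-\mathcal Y)/\alpha-\mathcal G_t/L$ and the direction $\mathcal D=\operatorname{Dir}(\mathcal R)$ of Section 2.2.
3. If $\langle\mathcal R,\mathcal D-\mathcal Y\rangle\le\alpha$, set $\mathcal Y_{t+1}=\mathcal Y$. Otherwise replace $\mathcal Y$ by $\mathcal Y+\frac\sigma{16}(\mathcal D-\mathcal Y)$ and return to step 2.

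The stage ends with

$$\mathcal X_{\ell+1}=\mathcal H_{\boldsymbol r}(\mathcal X_\ell+\rho_\ell\bar{\mathcal Y}),\qquad \bar{\mathcal Y}=\frac1T\sum_{t=0}^{T-1}\mathcal Y_t.$$

Steps 2 and 3 are Frank–Wolfe updates that play the role of projecting a subgradient step. They do not access the measurements.

### 2.2. Spectral direction finding

For a tensor $\mathcal R$ and symmetric matrices $B\in\mathbb R^{n_2\times n_2}$, $C\in\mathbb R^{n_3\times n_3}$, define the bilinear forms

$$\Phi_{\mathcal R}(B,C)=\langle\mathcal R,(I,B,C)\cdot\mathcal R\rangle,\qquad \Psi_{\mathcal R}=\Phi_{\mathcal R}-\Phi_{\mathcal Z/L}.$$

Let $\|\Psi_{\mathcal R}\|$ be the maximum of $\Psi_{\mathcal R}(B,C)$ over symmetric $B,C$ of unit Frobenius norm. This is the top singular value of a linear map.

To compute $\operatorname{Dir}(\mathcal R)$, first find such a unit pair with $\Psi_{\mathcal R}(B,C)\ge\frac12\|\Psi_{\mathcal R}\|$. Take eigendecompositions $B=\sum_jb_jv_jv_j^\top$ and $C=\sum_kc_kw_kw_k^\top$. For any tensor $\mathcal N$, let $\mathcal N_{jk}=(I,v_j^\top,w_k^\top)\cdot\mathcal N\in\mathbb R^{n_1}$, so that

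$$\Phi_{\mathcal N}(B,C)=\sum_{j,k}b_jc_k\|\mathcal N_{jk}\|_2^2.$$

Let $\hat b_j$ be the smallest element of the grid $\{1,2^{-1},\dots,2^{1-J}\}$ that is at least $|b_j|$. Keep only the large weights:

$$\omega_{jk}=|b_jc_k|\,\mathbf 1\{\hat b_j|c_k|>\tau\},\qquad \lambda=\sum_{j,k}\omega_{jk}\|\mathcal R_{jk}\|_2^2.$$

Return zero if $\lambda=0$, and otherwise return

$$\operatorname{Dir}(\mathcal R)=2\sqrt{r/\lambda}\,\sum_{j,k}\omega_{jk}\,\mathcal R_{jk}\circ v_j\circ w_k. \tag{5}$$

## 3. THEORETICAL GUARANTEES

### 3.1. A general theory of global linear convergence

The tensors $\mathcal Y_t$ need not have low rank, so we measure their complexity by a norm. Let $\mathbb D$ be the set of tensors $\mathcal N$ such that

$$\Phi_{\mathcal N}(B,C)\le\theta^2\operatorname{tr}B\operatorname{tr}C+\theta\|B\|_F\|C\|_F\quad\text{for all }B,C\succeq0. \tag{6}$$

This set is compact and symmetric, and it contains a neighborhood of zero. Hence $\|\Delta\|_\theta=\max_{\mathcal N\in\mathbb D}\langle\mathcal N,\Delta\rangle$ is a norm. We show in (10) that $\|\Delta\|_\theta\le2\alpha\|\Delta\|_F$ when $\Delta$ has rank at most $2\boldsymbol r$.

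**Definition 1** (Lipschitz continuity with tolerance). The function $f$ is $L$-Lipschitz with tolerance if, for all $\mathcal X$ and $\Delta$,
$$|f(\mathcal X+\Delta)-f(\mathcal X)|\le L(\|\Delta\|_F+\|\Delta\|_\theta).$$

**Definition 2** (Sharpness on a cone). The function $f$ is $(\mu,\xi)$-sharp at $\mathcal X_\star$ if
$$f(\mathcal X_\star+\Delta)-f(\mathcal X_\star)\ge\mu\|\Delta\|_F-\xi\quad\text{whenever }\chi\|\Delta\|_\theta\le\|\Delta\|_F.$$

**Definition 3** (Flat subgradients). The function $f$ is $L$-flat relative to $\mathcal Z$ if $\mathcal Z/L\in\mathbb D$ and, for every selected subgradient $\mathcal G$ and all symmetric $B,C$,
$$|\Phi_{\mathcal G}(B,C)-\Phi_{\mathcal Z}(B,C)|\le L^2\big(\|B\|\|C\|+\theta\|B\|_F\|C\|_F\big).$$

The first two definitions extend the restricted conditions of [1] beyond exactly low-rank tensors. A globally $L$-Lipschitz function satisfies Definitions 1 and 3 with $\mathcal Z=0$.

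**Theorem 1** (Global linear convergence). *Let $\mathcal X_\star$ and $\mathcal X_0$ be any tensors of multilinear rank at most $\boldsymbol r$, and let $\rho_0\ge\|\mathcal X_0-\mathcal X_\star\|_F$. If $f$ is convex and satisfies Definitions 1–3, then SpectralSM obeys*

$$\|\mathcal X_\ell-\mathcal X_\star\|_F\le2^{-\ell}\rho_0\qquad\text{for every }\ell\text{ with }2^{-\ell}\rho_0\ge50\xi/\mu.$$

*Each stage evaluates $O(\chi^2)$ subgradients, and each evaluation is followed by $O(r\chi^2)$ calls to $\operatorname{Dir}$.*

When $\xi=0$, the error is therefore at most $\epsilon\rho_0$ after $O(\chi^2\log(2/\epsilon))$ subgradient evaluations. This is the complexity of [1, Theorem 1], with no restriction on the initial error. We have not optimized the constants.

### 3.2. Case study: finite-variance designs

Let $\mathcal A_1,\dots,\mathcal A_m$ be i.i.d. copies of a random tensor $\mathcal A$ satisfying

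$$\mathbb E\langle\mathcal A,\Delta\rangle^2\le\|\Delta\|_F^2\quad\text{for all }\Delta. \tag{7}$$

We consider two outlier models. In each, a *margin* is a number $\nu\in(0,1]$ for which the stated inequality holds for every $\Delta$ of unit Frobenius norm, with $x=|\langle\mathcal A,\Delta\rangle|$.

- **Adaptive locations.** Every $s$ with $\|s\|_0\le p_sm$ is admissible, and
$$\sup_{u\ge0}\{\mathbb Ex-2\mathbb E(x-u)_+-2p_su\}\ge\nu.$$
- **Fixed locations.** Every $s$ supported on a given deterministic set of size at most $p_sm$ is admissible, and $(1-2p_s)\mathbb Ex\ge\nu$.

The supremum in the first model equals $\mathbb Ex$ minus twice the contribution of the largest $p_s$-fraction of $x$. Both conditions thus express sharpness of the population LAD loss.

Choose $\Lambda\ge1$ with $\mathbb P(\|\mathcal A\|_F>\Lambda n^{3/2})\le\nu^2/64$. By (7) and Markov's inequality, $\Lambda=8/\nu$ always works. Before forming $f$ and $\mathcal Z$, replace $(\mathcal A_i,y_i)$ by $(0,0)$ whenever $\|\mathcal A_i\|_F>\Lambda n^{3/2}$.

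**Proposition 1** (Finite-variance designs). *Assume (7) and either outlier model with margin $\nu$. Put $\bar r=r\nu^{-2}\sqrt{\log(2r/\nu)}$. There is a universal constant $K$ such that, if*

$$m\ge K\big(\Lambda\,\bar r\,n^{3/2}\log(2n)+\bar r^2n\big), \tag{8}$$

*then the following holds with probability at least $1-n^{-10}$. Simultaneously for all $\mathcal X_\star$, all admissible $s$ and all $\eta$, the LAD loss satisfies Definitions 1–3 with*

$$L=500,\qquad\mu=\nu/2,\qquad\xi=2\|\eta\|_1/m.$$

*If $\mathcal A$ has i.i.d. standard Gaussian entries, the same holds with no measurement discarded, provided that $m\ge K(\bar rn^{3/2}+\bar r^2n)$.*

**Corollary 1** (Recovery from zero). *In the adaptive model with $\eta=0$, let $\mathcal X_0=0$, and let $\mu m\rho_0$ be the sum of the $m-\lfloor p_sm\rfloor$ smallest values $|y_i|$. Return zero if $\rho_0=0$. Under the conditions of Proposition 1, with probability at least $1-n^{-10}$, SpectralSM recovers every $\mathcal X_\star$ of rank at most $\boldsymbol r$, under every admissible $s$, to error $\epsilon\|\mathcal X_\star\|_F$ within $O(\nu^{-2}\log\frac2{\nu\epsilon})$ subgradient evaluations, for all $\epsilon\in(0,1)$.*

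**Examples.** Since $(x-u)_+\le x^2/(4u)$, the adaptive model has margin $\inf_\Delta\mathbb Ex-2\sqrt{p_s}$ whenever this is positive. A constant lower bound on $\mathbb Ex$ therefore allows a constant fraction of adaptive outliers. By the inequality $\mathbb Ex\ge(\mathbb Ex^2)^{3/2}/(\mathbb Ex^4)^{1/2}$, this covers:

- Gaussian designs with an unknown, well-conditioned covariance;
- designs with independent standardized entries of bounded fourth moment;
- rank-one designs $a_1\circ a_2\circ a_3$ with independent standard Gaussian vectors, for which $\mathbb Ex^4\le27$.

For the standard Gaussian design, the choice $u=\sqrt{2\log2}$ gives the adaptive margin $2(p_\star-p_s)$, where $p_\star=\mathbb P(x>u)\approx0.239$. Above $p_\star$, LAD itself fails [17, 18]. With fixed locations, the margin is $\sqrt{2/\pi}\,(1-2p_s)$. The resulting complexity $O((1-2p_s)^{-2}\log(1/\epsilon))$ is the one obtained locally in [1].

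**Cost per iteration.** Let $R_i$ and $Z_i$ be the slices of $\mathcal R$ and $\mathcal Z/L$ with first index $i$. The linear map underlying $\Psi_{\mathcal R}$ is $C\mapsto\sum_i(R_iCR_i^\top-Z_iCZ_i^\top)$. Applying it or its adjoint costs $O(n^4)$. The randomly started power method finds the required pair $(B,C)$ with failure probability $\zeta$ in $O(\log(n/\zeta))$ applications [20]. One iteration therefore costs

$$O\big(mn^3+r\chi^2n^4\log(n/\zeta)\big).$$

Since $m\gtrsim r\chi^2n^{3/2}$, this is $O(mn^3)$ even for $\zeta=n^{-10}e^{-\sqrt n}$ per call. That is the cost of one ScaledSM iteration on a dense $n\times n\times n$ design.

## 4. PROOFS

### 4.1. Proof of Theorem 1

Divide $f$, $\mathcal Z$, $\mu$ and $\xi$ by $L$, so that $L=1$ and $\alpha=\mu/200$. Define the convex set

$$\mathbb K=\{\mathcal Y:\ \|\mathcal Y\|_F\le2\sqrt r,\ \|\mathcal Y\|_\theta\le4\alpha\}.$$

Suppose that $\mathcal Y_\star$ has rank at most $2\boldsymbol r$ and $\|\mathcal Y_\star\|_F\le1$. Let $P_2,P_3$ be the orthogonal projections onto its mode-2 and mode-3 subspaces. By Cauchy–Schwarz, every tensor $\mathcal R$ satisfies

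$$\langle\mathcal R,\mathcal Y_\star\rangle^2\le\|(I,P_2,P_3)\cdot\mathcal R\|_F^2=\Phi_{\mathcal R}(P_2,P_3). \tag{9}$$

Since $r\theta\le\alpha^2$, for $\mathcal N\in\mathbb D$ we have

$$\Phi_{\mathcal N}(P_2,P_3)\le4r^2\theta^2+2r\theta\le3\alpha^2,\qquad\text{and hence}\qquad\|\mathcal Y_\star\|_\theta\le2\alpha. \tag{10}$$

**Lemma 1** (Direction finding). *For every $\mathcal R$, $\operatorname{Dir}(\mathcal R)\in\mathbb K$. If $\mathcal R=\mathcal E-\mathcal G$, where $\mathcal G$ is a selected subgradient and $\|\mathcal E\|_F\le6$, then every $\mathcal Y_\star$ as above satisfies*
$$\langle\mathcal R,\mathcal Y_\star\rangle\le\langle\mathcal R,\operatorname{Dir}(\mathcal R)\rangle+21\alpha.$$

*Proof.* Write $\mathcal D=\operatorname{Dir}(\mathcal R)$ and use the notation of Section 2.2.

*Step 1: the weights.* For each grid point $g$, let $B_g$ be the part of the eigendecomposition of $B$ with $\hat b_j=g$. Split $C=C_g^{\rm hi}+C_g^{\rm lo}$ according to whether $g|c_k|>\tau$ or $g|c_k|\le\tau$. The grid has $J$ points, so

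$$\sum_g\|B_g\|_F\le\sqrt J,\qquad\|B_g\|\|C_g^{\rm lo}\|\le\tau. \tag{11}$$

As $J\ge8$, we have $2^{1-J}\le2^{-J/2}/J\le\tau$. If $\omega_{jk}\ne0$, then $\hat b_j>\tau$, so $\hat b_j$ is not the smallest grid point. Thus $|b_j|>\hat b_j/2$ and $\omega_{jk}>\tau/2$. Together with $\sum\omega_{jk}^2\le1$, this gives $\sum\omega_{jk}\le2/\tau$.

Write $|M|$ for the matrix absolute value. For $\mathcal N\in\mathbb D$, (6) and (11) yield

$$\sum_{j,k}\omega_{jk}\|\mathcal N_{jk}\|_2^2=\sum_g\Phi_{\mathcal N}(|B_g|,|C_g^{\rm hi}|)\le\frac{2\theta^2}\tau+\theta\sqrt J=3\sigma. \tag{12}$$

By (5), (12) and Cauchy–Schwarz, $\langle\mathcal N,\mathcal D\rangle\le2\sqrt{3r\sigma}\le4\alpha$. Also $\|\mathcal D\|_F^2\le4r$, because $\omega_{jk}\le1$. Hence $\mathcal D\in\mathbb K$.

*Step 2: flatness survives the perturbation $\mathcal E$.* Take any symmetric $B',C'$, and put $o=\|B'\|\|C'\|$ and $\phi=\|B'\|_F\|C'\|_F$. Then $\|B'^2\|_F\|C'^2\|_F\le o\phi$. The two parts of Definition 3 give

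$$\|(I,B',C')\cdot\mathcal G\|_F^2=\Phi_{\mathcal G}(B'^2,C'^2)\le(\theta^2\phi^2+\theta o\phi)+(o^2+\theta o\phi)=(o+\theta\phi)^2.$$

Expanding $\Phi_{\mathcal E-\mathcal G}$, we obtain

$$|\Psi_{\mathcal R}(B',C')|\le(o+\theta\phi)+12(o+\theta\phi)+36o\le49(o+\theta\phi). \tag{13}$$

*Step 3: the certificate.* By (11) and (13),
$$\sum_g\Psi_{\mathcal R}(B_g,C_g^{\rm lo})\le49(J\tau+\theta\sqrt J)=98\sigma.$$
By (12) applied to $\mathcal Z$,
$$\sum_g\Psi_{\mathcal R}(B_g,C_g^{\rm hi})\le\sum_{j,k}\omega_{jk}\big(\|\mathcal R_{jk}\|_2^2+\|\mathcal Z_{jk}\|_2^2\big)\le\lambda+3\sigma.$$
Thus $\|\Psi_{\mathcal R}\|\le2\Psi_{\mathcal R}(B,C)\le2\lambda+202\sigma$. Now (9) and (10) give
$$\langle\mathcal R,\mathcal Y_\star\rangle^2\le2r\|\Psi_{\mathcal R}\|+\Phi_{\mathcal Z}(P_2,P_3)\le4r\lambda+407\alpha^2.$$
Since $\langle\mathcal R,\mathcal D\rangle=2\sqrt{r\lambda}$ and $407<21^2$, the lemma follows. ∎

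We prove the theorem by induction on the stage. Assume that $\|\mathcal X_\ell-\mathcal X_\star\|_F\le\rho_\ell$ and $\rho_\ell\ge100\xi/\mu$. Then $\mathcal Y_\star=(\mathcal X_\star-\mathcal X_\ell)/\rho_\ell$ has rank at most $2\boldsymbol r$ and norm at most one. By Lemma 1, all inner iterates lie in $\mathbb K$.

**The inner loop.** Fix $t$ and define

$$h(\mathcal Y)=\langle\mathcal G_t,\mathcal Y-\mathcal Y_t\rangle+\frac1{2\alpha}\|\mathcal Y-\mathcal Y_t\|_F^2,$$

so that $\nabla h(\mathcal Y)=-\mathcal R$. Convexity and Definition 1 imply $|\langle\mathcal G_t,\Delta\rangle|\le\|\Delta\|_F+\|\Delta\|_\theta$. Hence, for $\mathcal Y\in\mathbb K$ and $v=\|\mathcal Y-\mathcal Y_t\|_F/\alpha$,

$$h(\mathcal Y)\ge\alpha(v^2/2-v-8)\ge-8.5\alpha. \tag{14}$$

Put $\beta=\sigma/16$. Since $\|\mathcal D-\mathcal Y\|_F^2\le16r$, each update in step 3 decreases $h$ by at least $\beta\alpha-8r\beta^2/\alpha=\beta\alpha/2$. The loop starts at $h=0$, so it stops after at most $17/\beta=O(r\chi^2)$ updates.

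At termination $h\le0$, and (14) gives $v\le6$. Lemma 1 therefore applies to the final $\mathcal R$. Combined with the stopping rule, it yields

$$\langle\mathcal R,\mathcal Y_\star-\mathcal Y_{t+1}\rangle\le22\alpha.$$

**One stage.** Substitute $\mathcal R=(\mathcal Y_t-\mathcal Y_{t+1})/\alpha-\mathcal G_t$ and write $d_t=\|\mathcal Y_t-\mathcal Y_\star\|_F$. Expanding the squares turns the last inequality into

$$\langle\mathcal G_t,\mathcal Y_t-\mathcal Y_\star\rangle\le22\alpha-h(\mathcal Y_{t+1})+\frac{d_t^2-d_{t+1}^2}{2\alpha}.$$

Average over $t$, using (14), $d_0\le1$ and $T\ge\alpha^{-2}$. With $\Delta=\rho_\ell(\bar{\mathcal Y}-\mathcal Y_\star)$, convexity gives

$$f(\mathcal X_\star+\Delta)-f(\mathcal X_\star)\le31\alpha\rho_\ell=0.155\,\mu\rho_\ell.$$

Suppose that $\|\Delta\|_F>\rho_\ell/6$. By (10), $\chi\|\Delta\|_\theta\le6\chi\alpha\rho_\ell<\|\Delta\|_F$, so Definition 2 applies. It shows that the left side above exceeds $(\frac16-\frac1{100})\mu\rho_\ell>0.156\,\mu\rho_\ell$, a contradiction.

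Hence $\|\Delta\|_F\le\rho_\ell/6$. Since $\mathcal X_{\ell+1}=\mathcal H_{\boldsymbol r}(\mathcal X_\star+\Delta)$, (3) gives

$$\|\mathcal X_{\ell+1}-\mathcal X_\star\|_F\le(1+\sqrt3)\rho_\ell/6\le\rho_\ell/2.\qquad∎$$

### 4.2. Proof of Proposition 1

From now on, $\mathcal A_i$ denotes the sensing tensor after discarding. These tensors are still i.i.d. and satisfy (7). Set $q=\lceil10\log(2n)\rceil$, and note that $1/\theta\asymp\bar r$. A prime on a random object refers to an independent copy of $(\mathcal A_i,\varepsilon_i)_{i\le m}$.

We use two standard tools.

**Symmetrization and contraction** [21, Lemma 6.3 and Theorem 4.12]. Consider the $L^q$ norm of the supremum of the absolute value of a process. Passing from a centered sum of independent terms to its Rademacher version costs a factor of at most 2. Passing from $\sum_i\varepsilon_i\psi_i(t_i)$ to $\sum_i\varepsilon_it_i$, for 1-Lipschitz $\psi_i$ with $\psi_i(0)=0$, costs another factor of at most 2. Thus, for every bounded deterministic set $\mathbb S$,

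$$\Big\|\sup_{\Delta\in\mathbb S}\Big|\frac1m\sum_i|\langle\mathcal A_i,\Delta\rangle|-\mathbb E|\langle\mathcal A_1,\Delta\rangle|\Big|\Big\|_{L^q}\le4\Big\|\sup_{\Delta\in\mathbb S}|\langle\mathcal Z,\Delta\rangle|\Big\|_{L^q}. \tag{15}$$

Together with (7), this implies

$$\Big\|\sup_{z\in[-1,1]^m,\ \Delta\in\mathbb S}|\langle\mathcal G(z),\Delta\rangle|\Big\|_{L^q}\le\sup_{\Delta\in\mathbb S}\|\Delta\|_F+4\Big\|\sup_{\Delta\in\mathbb S}|\langle\mathcal Z,\Delta\rangle|\Big\|_{L^q}. \tag{16}$$

**Matrix Bernstein and Chernoff inequalities** [22], with their tails integrated. Let $S_i$ be independent matrices with dimensions at most $n^2$ and $\|S_i\|\le b$. Put $\upsilon=\max\{\|\sum\mathbb ES_iS_i^\top\|,\|\sum\mathbb ES_i^\top S_i\|\}$. Then

$$\Big\|\,\big\|\textstyle\sum_iS_i\big\|\,\Big\|_{L^q}\lesssim\begin{cases}\sqrt{q\upsilon}+qb,&\text{if every }\mathbb ES_i=0,\\ \|\sum_i\mathbb ES_i\|+qb,&\text{if every }S_i\succeq0.\end{cases}$$

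We next separate diagonal and off-diagonal terms. Define

$$\Sigma=\frac1{m^2}\sum_i\mathcal M_1(\mathcal A_i)^\top\mathcal M_1(\mathcal A_i),\qquad \Omega_z(B,C)=\frac1{m^2}\sum_{i\ne j}z_iz_j\langle\mathcal A_i,(I,B,C)\cdot\mathcal A_j\rangle.$$

For $z\in\{\pm1\}^m$, the diagonal terms of $\Phi_{\mathcal G(z)}(B,C)$ sum to $\langle\Sigma,C\otimes B\rangle$, which does not depend on $z$. Therefore

$$\Phi_{\mathcal G(z)}-\Phi_{\mathcal Z}=\Omega_z-\Omega_\varepsilon. \tag{17}$$

This cancellation is why the algorithm need not know the covariance. For $z\in[-1,1]^m$ and $B,C\succeq0$, the diagonal terms are nonnegative and $z_i^2\le1$, so

$$\Phi_{\mathcal G(z)}(B,C)\le\|\Sigma\|\operatorname{tr}B\operatorname{tr}C+\Omega_z(B,C). \tag{18}$$

Let $\Gamma$ be the maximum of $\langle\mathcal Z,(I,B,C)\cdot\mathcal Z'\rangle$ over all square matrices $B,C$ of unit Frobenius norm. For a uniformly random subset $F\subseteq[m]$, we have the identity

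$$\sum_{i\ne j}(\cdot)=4\,\mathbb E_F\sum_{i\in F,\ j\notin F}(\cdot). \tag{19}$$

For fixed $F$, the variables indexed by $j\notin F$ can be replaced by independent copies. Jensen's inequality then restores the missing mean-zero terms. With $\|\Omega_\varepsilon\|$ defined like $\|\Psi_{\mathcal R}\|$, this gives the usual decoupling bound

$$\big\|\,\|\Omega_\varepsilon\|\,\big\|_{L^q}\le4\|\Gamma\|_{L^q}. \tag{20}$$

**Lemma 2** (Random signs). *Under either sample size condition of Proposition 1, $\big\|\,\|\Sigma\|\,\big\|_{L^q}\le\theta^2$ and $\|\Gamma\|_{L^q}\le\theta$.*

*Proof. General designs.* Put $\delta=q\Lambda n^{3/2}/m+\sqrt{n/m}$. By (8), $\delta/\theta$ is smaller than any prescribed constant once $K$ is large.

By (7), $\|\mathbb E\mathcal M_k(\mathcal A_i)^\top\mathcal M_k(\mathcal A_i)\|\le n$ and $\|\mathbb E\mathcal M_k(\mathcal A_i)\mathcal M_k(\mathcal A_i)^\top\|\le n^2$. Since $\|\mathcal A_i\|_F\le\Lambda n^{3/2}$, the matrix inequalities give

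$$\big\|\,\|\Sigma\|\,\big\|_{L^q}\lesssim\frac nm+\frac{q\Lambda^2n^3}{m^2}\le\delta^2,\qquad\big\|\,\|\mathcal M_k(\mathcal Z')\|\,\big\|_{L^q}\lesssim n\sqrt{q/m}+\delta.$$

Condition on $\mathcal Z'$. Let $S_i$ be the $n_2^2\times n_3^2$ matrix of the bilinear form $(B,C)\mapsto m^{-1}\varepsilon_i\langle\mathcal A_i,(I,B,C)\cdot\mathcal Z'\rangle$. These matrices are independent and centered, and $\Gamma=\|\sum_iS_i\|$. Summing (7) over the standard basis matrices $B$ gives

$$\mathbb E\|S_i\operatorname{vec}(C)\|_2^2\le\frac{n_2}{m^2}\|(I,I,C)\cdot\mathcal Z'\|_F^2\le\frac n{m^2}\|\mathcal M_3(\mathcal Z')\|^2\|C\|_F^2.$$

The same argument applies to $S_i^\top$. Hence $\upsilon\le\frac nm\max_{k=2,3}\|\mathcal M_k(\mathcal Z')\|^2$.

For unit $B,C$, (18) gives
$$\|(I,B,C)\cdot\mathcal Z'\|_F^2=\Phi_{\mathcal Z'}(B^\top B,C^\top C)\le\|\Sigma'\|+\|\Omega'_{\varepsilon'}\|.$$
So $q\|S_i\|\le\delta(\|\Sigma'\|+\|\Omega'_{\varepsilon'}\|)^{1/2}$. Apply Bernstein's inequality conditionally, take the $L^q$ norm over the primed variables, and use (20):

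$$\|\Gamma\|_{L^q}\lesssim\sqrt{qn/m}\,\big(n\sqrt{q/m}+\delta\big)+\delta\big(\delta^2+\|\Gamma\|_{L^q}\big)^{1/2}\lesssim\delta+\delta\|\Gamma\|_{L^q}^{1/2}.$$

The last step uses $qn^{3/2}/m\le\delta\le1$. It follows that $\|\Gamma\|_{L^q}\lesssim\delta$, which proves both claims.

*Gaussian designs.* We use the standard fact that the spectral norm of a standard Gaussian $d_1\times d_2$ matrix has $L^{2q}$ norm $O(\sqrt{d_1+d_2+q})$. Since $q\lesssim n\le m$, it gives $\|\,\|\Sigma\|\,\|_{L^q}\lesssim n/m$.

Next, $m\Gamma=\|\sum_{i\le n_1}N_i\otimes N_i'\|$ for independent standard Gaussian $n_2\times n_3$ matrices $N_i,N_i'$. We bound this by a trace argument of Haagerup and Thorbjørnsen and of Pisier (see [23]). For $\boldsymbol i\in[n_1]^{2q}$, let

$$w(\boldsymbol i)=\mathbb E\operatorname{tr}(N_{i_1}N_{i_2}^\top\cdots N_{i_{2q-1}}N_{i_{2q}}^\top),\qquad M_q=\mathbb E\operatorname{tr}(N_1N_1^\top)^q.$$

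Wick's formula gives $0\le w(\boldsymbol i)\le M_q$. Also $\sum_{\boldsymbol i}w(\boldsymbol i)=n_1^qM_q$, because $\sum_iN_i$ has the law of $\sqrt{n_1}N_1$. Bounding the spectral norm by the trace moment, we get
$$\mathbb E(m\Gamma)^{2q}\le\sum_{\boldsymbol i}w(\boldsymbol i)^2\le n_1^qM_q^2.$$
Finally, $M_q^{1/q}\lesssim n^{1/q}(n+q)\lesssim n$. Thus $\|\Gamma\|_{L^q}\lesssim n^{3/2}/m$, and the Gaussian sample size condition gives both claims. ∎

We now pass from random signs to arbitrary signs. Let $\mathbb M$ be the set of self-adjoint operators $M:\mathcal X\mapsto(I,B,C)\cdot\mathcal X$ with $B,C$ symmetric, $\|B\|_F\|C\|_F\le1$ and $\|B\|\|C\|\le\theta$. Let $U$ be the supremum of $|\Omega_z(B,C)|$ over these pairs and all $z\in[-1,1]^m$.

**Lemma 3** (Arbitrary signs). $\|U\|_{L^q}\le529\,\theta$.

*Proof.* Let $V=\sup\|M\mathcal G(z)\|_F$, over $M\in\mathbb M$ and $z\in[-1,1]^m$. If $M\in\mathbb M$, then $M^2/\theta\in\mathbb M$. Applying (18) to $(B^2,C^2)$ therefore gives

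$$V^2\le\|\Sigma\|+\theta U. \tag{21}$$

We use (19) again. The coordinates of $z$ may vanish, so each restricted sum is dominated by a supremum over two full samples. We then apply (16) twice, first conditionally on the primed sample and then conditionally on the unprimed one:

$$\begin{aligned}\|U\|_{L^q}&\le4\Big\|\sup_{z,z',M}|\langle\mathcal G(z),M\mathcal G'(z')\rangle|\Big\|_{L^q}\\&\le4\|V\|_{L^q}+16\Big\|\sup_{z',M}|\langle M\mathcal Z,\mathcal G'(z')\rangle|\Big\|_{L^q}\\&\le20\|V\|_{L^q}+64\|\Gamma\|_{L^q}.\end{aligned}$$

The last line uses $\|M\mathcal Z\|_F\le V$. The number $\gamma=\|U\|_{L^q}/\theta$ is finite, because the design is bounded or Gaussian. By (21) and Lemma 2,
$$\gamma\le20\sqrt{1+\gamma}+64\le\tfrac12(1+\gamma)+264,$$
so $\gamma\le529$. ∎

By Markov's inequality, a random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. We apply this to four variables $W,U,E_1,E_2$, none of which depends on $\mathcal X_\star$, $\eta$ or the admissible vector $s$. The total failure probability is at most $4e^{-q}\le n^{-10}$.

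**Flatness.** Let $W$ be the least nonnegative number with $\mathcal Z\in W\mathbb D$. By (18), $W^2\le\|\Sigma\|/\theta^2+\|\Omega_\varepsilon\|/\theta$. Lemma 2 and (20) give $\|W\|_{L^q}\le\sqrt5$. Thus $W\le e\sqrt5\le L$, and $\mathcal Z/L\in\mathbb D$.

By (17) and homogeneity, all $z\in\{\pm1\}^m$ and all symmetric $B,C$ satisfy

$$|\Phi_{\mathcal G(z)}(B,C)-\Phi_{\mathcal Z}(B,C)|\le\frac{2U}\theta\big(\|B\|\|C\|+\theta\|B\|_F\|C\|_F\big).$$

Since $2U/\theta\le1058e\le L^2$, Definition 3 holds.

**Lipschitz continuity.** Let $E_1$ be the supremum on the left of (15) for $\mathbb S=\{\|\Delta\|_\theta\le1\}$. Since $|\langle\mathcal Z,\Delta\rangle|\le W\|\Delta\|_\theta$, we have $\|E_1\|_{L^q}\le4\sqrt5$, and so $E_1\le L$. Consequently, for all $\Delta$,

$$\frac1m\sum_i|\langle\mathcal A_i,\Delta\rangle|\le\|\Delta\|_F+L\|\Delta\|_\theta. \tag{22}$$

This implies Definition 1.

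**Sharpness.** Write $x_i=|\langle\mathcal A_i,\Delta\rangle|$, and let $S$ be the set of outlier locations. The triangle inequality gives

$$f(\mathcal X_\star+\Delta)-f(\mathcal X_\star)\ge\frac1m\Big(\sum_ix_i-2\sum_{i\in S}x_i\Big)-\frac{2\|\eta\|_1}m.$$

By homogeneity, it suffices to prove

$$\frac1m\Big(\sum_ix_i-2\sum_{i\in S}x_i\Big)\ge\frac\nu2\quad\text{for all }\Delta\in\mathbb S_0:=\{\|\Delta\|_F=1,\ \|\Delta\|_\theta\le1/\chi\}. \tag{23}$$

In the adaptive model, put $\psi_u(x)=x-2(x-u)_+$. For every $u\ge0$ and every $S$ with $|S|\le p_sm$, the left side of (23) is at least

$$\frac1m\sum_i\psi_u(x_i)-2p_su.$$

Restricting $u$ to $[0,u_0]$, with $u_0=4/\nu$, lowers the supremum in the definition of the margin by at most $2\mathbb E(x-u_0)_+\le\nu/8$. Discarding measurements lowers it by at most another $\nu/8$, by $|\psi_u(x)|\le x$, Cauchy–Schwarz and the choice of $\Lambda$. Hence the left side of (23) is at least $3\nu/4-E_2$, where

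$$E_2=\sup_{\Delta\in\mathbb S_0,\ 0\le u\le u_0}\Big|\frac1m\sum_i\psi_u(x_i)-\mathbb E\psi_u(x_1)\Big|.$$

On $\mathbb S_0$ we have $|\langle\mathcal Z,\Delta\rangle|\le W/\chi$. Apply (15) to the terms $x_i$. For the terms $(x_i-u)_+$, symmetrize, contract the positive part, separate $u$, and contract the absolute value. Since $\|m^{-1}\sum_i\varepsilon_i\|_{L^q}\le\sqrt{q/m}$, we obtain

$$\|E_2\|_{L^q}\le\frac{4\sqrt5}\chi+8\Big(\frac{2\sqrt5}\chi+u_0\sqrt{\frac qm}\Big).$$

Here $\chi=1000/\nu$ and $m\ge K\bar r^2n\gtrsim Kq/\nu^4$. So $E_2\le e\|E_2\|_{L^q}\le\nu/4$ for large $K$, which proves (23).

In the fixed model, the left side of (23) is an average of independent terms $\pm x_i$, with mean at least $7\nu/8$. Let $E_2$ instead denote its largest deviation from the mean over $\mathbb S_0$. Symmetrization and contraction give $\|E_2\|_{L^q}\le4\sqrt5/\chi$, and (23) follows again. ∎

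### 4.3. Proof of Corollary 1

Work on the event of Section 4.2, and put $x_i=|\langle\mathcal A_i,\mathcal X_\star\rangle|$. The sum defining $\rho_0$ contains every $x_i$ except those in two sets of size at most $p_sm$, namely the corrupted indices and the trimmed indices. By (10) and (23),

$$\mu m\rho_0\ge\sum_ix_i-2\max_{|S|\le p_sm}\sum_{i\in S}x_i\ge\mu m\|\mathcal X_\star\|_F.$$

At least $m-\lfloor p_sm\rfloor$ measurements are clean, so (22) gives $\mu m\rho_0\le\sum_ix_i\le2Lm\|\mathcal X_\star\|_F$. Thus $\|\mathcal X_\star\|_F\le\rho_0\le2\chi\|\mathcal X_\star\|_F$. Theorem 1 with $\lceil\log_2(2\chi/\epsilon)\rceil$ stages completes the proof. ∎

## 5. CONCLUSIONS

The condition-number-free rate of ScaledSM can be attained globally, with an overspecified rank, under adaptive outliers, and for general finite-variance designs. Our method stores full tensors within a stage, and its constants are conservative; we have not tested it numerically. It remains open whether a purely factored method has the same guarantee, and whether the term $r^2n$ in the sample size can be reduced to $r^3$.
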